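# Certified VC-dimension and Sample Complexity of ReLU Networks: A Cubic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a neural network to test-time attacks is commonly certified by a verifier that relaxes each neuron separately. We ask how many samples are needed before certified accuracy on the training set predicts certified accuracy on new data. For interval arithmetic, the usual VC-dimension bounds survive. For the linear programming verifier they do not. A fully connected ReLU network with $U$ neurons, whose width and depth exceed an absolute constant, has certified VC-dimension $\Theta(U^3)$ in every input dimension from $1$ to $U$. At fixed width this is cubic in the number of weights, while the ordinary and adversarial VC-dimensions are at most quadratic. The same method shows that intersections of $k\ge d$ halfspaces in $\mathbb R^d$ have adversarial VC-dimension $\Theta(d^2k\log(2k/d))$, which contradicts a bound stated by Qi and Wilder for sign networks.

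## 1 Introduction

Small changes to an input can make a neural network misclassify it [1]. Security critical applications therefore rely on verifiers, which prove that no small change alters a prediction. Networks are trained so that the verifier succeeds on the training set [2, 3], in the hope that it will also succeed on new data.

Qi and Wilder [4] argued that an adversary leaves the VC-dimension bound of a sign network unchanged, and asked about ReLU networks. Their argument corrupts neurons individually and then composes growth functions. This does not describe the true adversary, because it forgets which neurons can be flipped by the same perturbation. It does describe a verifier. Suppose every neuron treats its undetermined inputs in the worst way. Then it performs two halfspace tests on its weights and their absolute values, and the counting in [4] goes through. This verifier is interval bound propagation (IBP).

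In this paper, we determine how far such a neuron-by-neuron bound extends. It holds for IBP on ReLU networks, and it fails by a polynomial factor once each neuron is relaxed to its convex hull. For width $n$, depth $L$, $U=nL$ neurons and input dimension $d\le U$, we prove the following. The verifiers are listed from loosest to tightest.

| Verifier | VC-dimension of the certified loss |
|---|---|
| IBP | $O(U^2\min\{n,\log U\})$ |
| Linear program with IBP bounds on the neurons (LP-IBP) | $\Theta(nU^2)$ |
| Linear programs for all bounds (LP-ALL) | $\Theta(U^3)$ |
| Exact | $O(U^2\min\{n,dL\log U\})$ |

Let $W$ be the number of parameters. At fixed width, LP-ALL gives $\Theta(W^3)$ and the other rows give $O(W^2)$. At fixed depth and input dimension, both linear programs give $\Theta(W^{3/2})$ and the outer rows give $O(W\log W)$.

We begin with the learning framework. We then prove the upper bounds and construct the networks that attain them. Last, we return to sign networks.

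### 1.1 Learning in the presence of a verifier

Fix $\epsilon>0$ and let the adversary move $x$ within $N(x)=x+[-\epsilon,\epsilon]^d$. A network $f_\theta$ predicts $+1$ where $f_\theta>0$ and $-1$ elsewhere. A *verifier* $V$ takes $\theta$ and $x$ and returns an interval $[\underline f,\overline f]\supseteq f_\theta(N(x))$. The exact verifier returns $f_\theta(N(x))$ itself.

### 1.2 Corrupted hypotheses

Following Cullina et al. [5], we use $\bot$ for an output that is wrong for both labels:

$$\kappa_V(\theta)(x)=\begin{cases}+1&\underline f>0,\\-1&\overline f\le0,\\ \bot&\text{otherwise.}\end{cases}$$

The *certified loss* of $\theta$ on $(x,y)$ is $1$ if $\kappa_V(\theta)(x)\ne y$ and $0$ otherwise. The *certified VC-dimension* $\mathrm{AVC}_V$ is the VC-dimension of this loss class. For the exact verifier it is the adversarial VC-dimension of [4, 5].

By standard VC theory [6], $O((\mathrm{AVC}_V+\log(1/\delta))/\zeta^2)$ samples suffice to estimate the certified risk of all networks within $\zeta$, with probability $1-\delta$.

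### 1.3 Known bounds and techniques

The ordinary VC-dimension of ReLU networks is $O(WL\log W)$ and $O(WU)$ [7], and never exceeds $O(W^2)$ [8]. For the exact loss, Filmus et al. [9] give general bounds by quantifier elimination, and improper learners attain the non-adversarial rates [10, 11]. Norm-based bounds are known for certain relaxed losses [12, 13]. We know of no earlier lower bound for linear programming verifiers beyond the ordinary VC-dimension.

Our upper bounds use the sign-pattern method of [7, 8]. Sakaue and Oki [14] applied that method to linear programs, and Jovanović et al. [15] tracked the algebraic degree of relaxed bounds. Storing many bits in one weight comes from Bartlett, Maiorov and Meir [16]. Parametric linear programs with exponentially many pieces go back to Murty [17]. The main new step is to make the verifier run a single linear program, written into the network once, many times in succession.

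## 2 Certified VC-dimension of Neural Networks with ReLU Activation Function

### 2.1 The Network and Its Verifiers

The network has $d$ inputs, $L$ fully connected hidden layers of $n$ neurons, and an affine output. A neuron with pre-activation $z$ outputs $y=z_+=\max\{z,0\}$. We assume $1\le d\le U=nL$, so $W=O(nU)$. We write $[m]=\{1,\dots,m\}$, and $[\![\cdot]\!]$ for an indicator. Vectors are compared coordinatewise.

IBP [3] computes an interval for every pre-activation and output by interval arithmetic, one layer at a time. The linear programming verifiers use the triangle of Ehlers [18],

$$\triangle(l,u)=\operatorname{conv}\{(z,z_+):l\le z\le u\}.$$

If $l<0<u$, this is the set

$$z_+\le y\le \frac{u(z-l)}{u-l}.\tag{1}$$

Otherwise it is part of the graph $y=z_+$.

Let $P_0=N(x)$. The polytope $P_t$ consists of the points of $P_{t-1}$ together with outputs $y_j$ for layer $t$ such that $(z_j,y_j)\in\triangle(l_j,u_j)$. The verifier returns the range of the output on $P_L$. The two versions differ in their choice of bounds:

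- **LP-IBP** takes $[l_j,u_j]$ from IBP.
- **LP-ALL** [19] takes $[l_j,u_j]$ to be the range of $z_j$ on $P_{t-1}$.

In both versions, induction on $t$ gives two facts.

**(P1)** Every coordinate of a point of $P_t$ lies in its IBP interval. The interval $[l_j,u_j]$ contains $z_j(P_{t-1})$ and is contained in the IBP interval of $z_j$.

**(P2)** Every point of $P_{t-1}$ extends to $P_t$. The new outputs can be chosen independently, each anywhere between $(z_j)_+$ and the upper edge of its triangle.

### 2.2 Upper Bounds

The first lemma is the layer-by-layer count of [7].

**Lemma 1.** *Suppose the loss on each example can be found in $r$ rounds. Each round chooses at most $s$ polynomials in $\theta\in\mathbb R^W$ of degree at most $D$, depending on the example and the earlier answers, and learns their signs. Then the loss class has VC-dimension $O(Wr\log(2rsD))$.*

*Proof:* Any $N\ge W$ polynomials of degree at most $D$ in $W$ variables have at most $(8eDN/W)^W$ sign vectors in $\{-,0,+\}^N$ [8]. If $m\ge W$ examples are shattered, applying this in each round gives $2^m\le(8eDsm/W)^{Wr}$. Thus $\lambda=m/(Wr)$ satisfies $2^\lambda\le8eDsr\lambda$, and so $\lambda=O(\log(2rsD))$. $\square$

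The next lemma collects standard facts of linear programming.

**Lemma 2.** *Let $g_1,\dots,g_a$ be affine functions on $\mathbb R^b$. Their $a\times(b+1)$ coefficient matrix has at most $\binom{a+b+1}{b+1}$ minors, and the signs of these minors determine:*

*(a) which sign vectors $(g_1,\dots,g_a)$ takes on $\mathbb R^b$;*

*(b) if $\{g_1,\dots,g_a\ge0\}$ is a nonempty polytope, expressions for the maximum and minimum of each coordinate on it as signed ratios of two minors.*

*Proof:* For (a), homogenize and add the row $(0,\dots,0,1)$, which is required to be positive. By Motzkin's transposition theorem, a sign vector is absent exactly when a linear dependence among the rows contradicts it. The dependence can be taken to have minimal support. Its coefficients are then proportional to signed minors, by Cramer's rule.

For (b), some basis is both primal and dual feasible. The vertex, slacks and dual multipliers of a basis are signed ratios of minors, so the signs identify such a basis. $\square$

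**Lemma 3.** *The four upper bounds in the table hold.*

*Proof:* **LP-ALL.** Round $t\le L+1$ asks for the signs of all minors of the system describing $P_{t-1}$ and the pre-activations of layer $t$. This system has $O(U)$ rows and columns, so there are $2^{O(U)}$ minors. By Lemma 2(b), the answers give the signs of all $l_j,u_j$ in layer $t$ and express them as ratios of minors.

This determines the next system. A neuron with $l<0<u$ contributes $y\ge0$, $y\ge z$ and $(u-l)y\le u(z-l)$. In the last row we clear the two denominators, whose signs are known. Every other neuron contributes $y=0$ or $y=z$.

Let $D_t$ be the sum of the degrees of the rows in round $t$. It bounds the degree of every minor. We have $D_1\le2n$ and $D_{t+1}\le D_t+2nD_t+2n$, so $D_t\le(2n+2)^t=2^{O(U)}$. Lemma 1 gives $O(WLU)=O(U^3)$.

**IBP.** First ask for the signs of the weights. Then ask, layer by layer, for the signs of the interval endpoints. Given the earlier answers, these are polynomials of degree at most $L+1$. Lemma 1 gives $O(WL\log U)=O(U^2\log U)$.

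**LP-IBP.** Again start with the signs of the weights. There are at most $3^{2U}$ sign patterns for the hidden endpoints. In a second round, ask for the signs of the endpoint polynomials and of all minors under every one of these patterns. The answers identify the true pattern and the loss. Lemma 1 gives $O(WU)=O(nU^2)$. The same two rounds also decide the IBP loss.

**Exact.** Fix an activation pattern, meaning the set of neurons with positive pre-activation. Under it, all pre-activations and the output are affine in the input, with coefficients of degree at most $L+1$. Lemma 2(a) decides whether the pattern occurs in $N(x)$ together with a wrong prediction. Treating all $2^U$ patterns in one round gives $O(WU)$.

Alternatively, use one round per layer and keep only the patterns that occur. Since $n$ halfspaces in $\mathbb R^d$ have at most $(n+1)^d$ membership patterns, at most $(n+1)^{dL}$ patterns are kept. Each needs $U^{O(d)}$ minors. This gives $O(dWL^2\log U)=O(U^2dL\log U)$. $\square$

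### 2.3 Storing Bits in a Linear Program

The usual way to read the bits of a weight is not convex. We replace it with the map

$$\Phi_r(a,b)=\big(\min\{4a+r,\,4b\}+1,\ \ 2a+2b\big).$$

It has three useful properties:

- It is nondecreasing in $a$, $b$ and $r$.
- The condition $v'\le\Phi_r(v)$ consists of three linear inequalities in $(v,v',r)$.
- $\Phi_r(v-\eta\mathbf 1)=\Phi_r(v)-4\eta\mathbf 1$, where $\mathbf 1=(1,1)$.

The *orbit of $w$ probed at $j$* is the sequence $o_0=(w,0)$, $o_s=\Phi_{[\![s=j]\!]}(o_{s-1})$.

**Lemma 4.** *For every $\sigma\in\{0,1\}^K$ there are reals $w,\tau$ such that, for each $j\in[K]$, the orbit of $w$ probed at $j$ has $\mathbf 1\cdot o_K>\tau$ if $\sigma_j=1$ and $\mathbf 1\cdot o_K<\tau$ if $\sigma_j=0$.*

*Proof:* Let $(a_s,b_s)$ be the orbit of $(w,0)$ under $\Phi_0$. The difference $\delta_s=a_s-b_s$ obeys the tent map $\delta_s=1-2|\delta_{s-1}|$. Set $\delta_K=0$ and work backwards by $\delta_{s-1}=(-1)^{\sigma_s}(1-\delta_s)/2$. Then $0<|\delta_{s-1}|<1$ for all $s\in[K]$. Take $w=\delta_0$.

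If $\sigma_j=0$, then $a_{j-1}>b_{j-1}$ and the probe changes nothing. If $\sigma_j=1$, then $a_{j-1}<b_{j-1}$ and the probe strictly raises $a_j$. This gain persists. Indeed, if $v\ge v'$ and $v\ne v'$, then $\Phi_0(v)\ge\Phi_0(v')$ with a strictly larger second coordinate. So any $\tau$ slightly above $a_K+b_K$ works. $\square$

### 2.4 Writing the Program into the Network

Fix integers $k,T\ge1$ and let $m=kT$. We build a network of width $O(k)$ and depth $O(T)$ that contains a linear program for $m$ steps of the orbit. The verifier will run this program $c$ times, where $c=1$ for LP-IBP and $c=T$ for LP-ALL. Put $K=cm$.

The examples are indexed by $(\alpha,\beta,\gamma,\nu)\in[m]\times[k]\times[m]\times[c]$. Let $i$ be the integer with these four digits in base $m+1$. The example is $x=(4\epsilon i,0,\dots,0)$, with label $-1$.

Prescribe any losses on these $km^2c$ examples. For each $(\alpha,\beta)$ they form a string of $K$ bits, indexed by $j=(\nu-1)m+\gamma$. Lemma 4 encodes this string by two numbers $w_{\alpha\beta},\tau_{\alpha\beta}$. The *orbit of an example*, written $o_0,\dots,o_K$, is the orbit of $w_{\alpha\beta}$ probed at $j$. Let $R$ exceed the absolute value of every coordinate of every such orbit by at least $2$.

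There are finitely many examples, so each large constant below can be chosen for all of them at once. The letter $M$ denotes a new such constant in each use.

A *signal* is an affine function of the outputs of one layer. One neuron carries a signal $g$ to the next layer as $(g+M)_+-M$. When the IBP interval of $g+M$ is positive, this preserves both the value of $g$ on the polytope and its IBP interval.

A signal is *fixed* if its IBP interval is a single point on each example. Neurons fed by fixed signals have fixed outputs. By (P1), both verifiers evaluate such neurons exactly.

**Decoding the example.** For $x'\in N(x)$, the signal $g=x'_1/(4\epsilon)$ has interval $[i-\frac14,i+\frac14]$. For an integer $h$, the signal

$$\big(1-(2h-\tfrac12-2g)_+\big)_+=[\![i\ge h]\!]$$

is fixed. The leading digit of $i$ is a sum of $m$ such signals, which we compute $k$ at a time. We subtract that digit's contribution from $g$ and repeat.

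After $O(T)$ layers, $\alpha,\beta,\gamma,\nu$ are fixed signals. We also have $\xi=x'_1/\epsilon-4i$, whose range and IBP interval are both $[-1,1]$. From now on, an indicator such as

$$[\![\alpha=h]\!]=(\alpha-h+1)_+-2(\alpha-h)_++(\alpha-h-1)_+$$

costs three neurons.

**Looking up the stored numbers.** If $M$ bounds all $|w_{hh'}|$, then

$$w_{\alpha\beta}+M=\sum_{h=1}^m\Big(\sum_{h'=1}^kw_{hh'}[\![\beta=h']\!]-M+2M[\![\alpha=h]\!]\Big)_+.$$

We evaluate $k$ terms of the outer sum at a time, and do the same for $\tau$. After $O(T)$ more layers, $w_{\alpha\beta}$ and $\tau_{\alpha\beta}$ are fixed signals.

**Creating variables and constraints.** A *variable* is a signal $R(4y-1)$, where $y$ is the output of a new neuron with pre-activation $\xi$. By (1) and (P2), when $\xi=0$ the variables range independently over $[-R,R]$.

To *impose* an inequality $g\le0$, we create a neuron with pre-activation $g$ and add its output to a running penalty $\pi$. This output is nonnegative, and it can be zero exactly when $g\le0$.

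Create variables $v_0,\dots,v_m\in\mathbb R^2$ and $\rho\in\mathbb R$. Impose $\xi\le0$, $-\xi\le0$ and

$$v_s\le\Phi_{[\![\gamma=s]\!]}(v_{s-1}),\qquad v_s\le\Phi_\rho(v_{s-1})\qquad(s\in[m]).\tag{2}$$

A block of $k$ consecutive values of $s$ takes two layers of width $O(k)$. Between blocks we carry only $v_0$, the latest $v_s$, the signals $\rho,\pi,\xi$, and the six fixed signals found above. So this stage also takes $O(T)$ layers.

Let $F$ be the face $\{\pi=0\}$ of the polytope at the end of this stage. We have shown:

**(P3)** The penalty $\pi$ is nonnegative, and it is at least $1$ where $\xi=1$. The values of $(v_0,\dots,v_m,\rho)$ on $F$ are exactly the solutions of (2) with coordinates in $[-R,R]$.

We carry $v_0,v_m,\rho,\pi$ and the fixed signals through the remaining layers.

### 2.5 Running the Program Repeatedly

All runs share the same variables. The result of one run must therefore remain available whatever values those variables take in the next.

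Say that a pair of signals $Y$ *holds* $o\in\mathbb R^2$ *within* $\eta$ if:

- $Y\le o$ on the whole polytope of its layer, and
- **every** point of $F$ extends to a point at which $Y\ge o-\eta\mathbf 1$.

The pair $Y_0=(w_{\alpha\beta},0)$ holds $o_0$ within every $\eta>0$.

Run $h$ imposes the three inequalities

$$v_0\le Y_{h-1},\qquad\rho\le[\![\nu=h]\!].$$

It collects their outputs in its own penalty $\pi_h$, which is not added to $\pi$.

**Lemma 5.** *Suppose $Y_{h-1}$ holds $o_{(h-1)m}$ within $\eta$, where $0<\eta\le4^{-m}$. Then $v_m\le o_{hm}$ on the face $\{\pi=\pi_h=0\}$, and $v_m=o_{hm}-4^m\eta\mathbf 1$ at some point of that face.*

*Proof:* On the face we have $v_0\le o_{(h-1)m}$. By (2), we also have $v_s\le\Phi_r(v_{s-1})$ with

$$r=\min\{[\![\gamma=s]\!],[\![\nu=h]\!]\}=[\![(h-1)m+s=j]\!].$$

Monotonicity gives $v_m\le o_{hm}$.

For the second claim, take $v_s=o_{(h-1)m+s}-4^s\eta\mathbf 1$ and $\rho=[\![\nu=h]\!]$. These values solve (2) within $[-R,R]$, so by (P3) they occur at a point of $F$. Extend that point so that $Y_{h-1}\ge v_0$. The three new neurons can then output zero. $\square$

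The next lemma is the only step of the shattering argument that needs LP-ALL. The verifier computes the result of a run as the upper bound $u$ of a neuron. We make the upper edge of that neuron's triangle almost horizontal, so that its output can come close to $u$ over all of $F$.

**Lemma 6.** *Under LP-ALL and the hypothesis of Lemma 5, two more neurons give a pair $Y_h$ that holds $o_{hm}$ within $2\cdot4^m\eta$.*

*Proof:* Let $g$ and $\psi\ge0$ be affine functions on a polytope, with $\psi$ vanishing somewhere. Comparing the finitely many vertices shows that

$$\max(g-M\psi)=\max\{g:\psi=0\}\quad\text{for all large }M.\tag{3}$$

Let $a$ be one coordinate of $v_m$, and let $a^*$ be the same coordinate of $o_{hm}$. Choose $M$ by (3) for $g=a$ and $\psi=\pi+\pi_h$. For $M'\ge M$, create a neuron with pre-activation

$$z=R+a-M\pi_h-M'\pi.$$

Its upper bound $u$ is the maximum of $R+a$ on $\{\pi=\pi_h=0\}$, which does not depend on $M'$. By Lemma 5,

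$$0<R+a^*-4^m\eta\le u\le R+a^*.$$

Its lower bound $l$ tends to $-\infty$ as $M'\to\infty$, because $\pi$ takes a value of at least $1$.

The output satisfies $y\le u$ everywhere. On $\{\pi=0\}$, the function $z$ is bounded and does not depend on $M'$. Hence the upper edge $u(z-l)/(u-l)$ tends to $u$ uniformly on that set. Fix $M'$ so that the edge is at least $u-4^m\eta$ there.

Now $y-R\le a^*$ everywhere, and every point of $F$ extends to one with $y-R\ge a^*-2\cdot4^m\eta$. Use $y-R$ as this coordinate of $Y_h$, and treat the other coordinate in the same layer. By (P2), the two outputs can be chosen independently. $\square$

We can now assemble the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n,L\ge C$, $1\le d\le U$ and $\epsilon>0$,*

$$\mathrm{AVC}_{\text{LP-IBP}}=\Theta(nU^2),\qquad\mathrm{AVC}_{\text{LP-ALL}}=\Theta(U^3).$$

*The second lower bound is attained by networks that all compute the constant function $-1$.*

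*Proof:* Lemma 3 gives the upper bounds.

For the lower bounds, put $\eta_h=(2\cdot4^m)^h\eta_0$. Choose $\eta_0>0$ so that $\eta_c<1$ and $\eta_c<|\mathbf 1\cdot o_K-\tau_{\alpha\beta}|$ on every example. Apply Lemma 6 for $h=1,\dots,c-1$; for LP-IBP there is no such $h$. Then $Y_{c-1}$ holds $o_{(c-1)m}$ within $\eta_{c-1}$. Add the penalty $\pi_c$ and form the signal

$$g=\mathbf 1\cdot v_m-\tau_{\alpha\beta}-M(\pi+\pi_c).$$

For large $M$, Lemma 5 and (3) show that $\max g$ is within $\eta_c$ of $\mathbf 1\cdot o_K-\tau_{\alpha\beta}$. By Lemma 4, $\max g$ is positive when the prescribed loss is $1$ and negative when it is $0$. All labels are $-1$, so the network with output $g$ has the prescribed certified losses.

For LP-ALL we add one step. Increase $M$ so that $\min g<0$ on every example. Feed $g$ to two neurons with outputs $y,y'$, and let the network output $M'(y-y')-1$. This network computes the constant $-1$.

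If $\max g<0$, both triangles force output zero, so $\overline f=-1$. If $\max g>0$, the polytope has a point with $g=0$, and there (1) allows $y>y'=0$. Hence $\overline f>0$ for large $M'$, and the losses are again as prescribed.

The construction has width at most $Ck$ and depth at most $CT$ for an absolute constant $C$. Take $k=\lfloor n/C\rfloor$ and $T=\lfloor L/C\rfloor$, and pad with unused neurons and carrying layers. The number of shattered examples is $km^2c$. This is $\Omega(nU^2)$ for $c=1$, and it is $m^3=\Omega(U^3)$ for $c=T$. $\square$

These networks read only the first input coordinate, so the lower bounds hold for every $\ell_p$ adversary.

Theorem 1 also gives the sample complexity of uniform convergence for LP-ALL at constant accuracy and confidence. By Section 1.2, $O(U^3)$ samples suffice. Conversely, take the uniform distribution on the $m^3$ shattered examples. For every sample of size at most $m^3/2$, some network is certified on the whole sample and uncertified on at least half of the distribution. This happens even though its true adversarial risk is zero.

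## 3 Extending the Construction to Sign Networks

An exact adversary that attacks a convex region also solves a linear program. This lets us test the bound of [4] on the simplest sign networks, intersections of halfspaces. To obtain the exact order, we use a version of Lemma 4 in a larger base.

**Lemma 7.** *Let $m,\mu\ge1$ and $q=2^\mu$. There are systems of linear inequalities $\Sigma,\Sigma_1,\dots,\Sigma_{m\mu}$ in the unknowns $v_s=(a_s,b_s)$, $0\le s\le m$, with $|\Sigma|=2qm$ and $|\Sigma_j|=q/2$, that have the following property. For every $\sigma\in\{0,1\}^{m\mu}$ there are $w,\tau$ such that*

$$\Sigma,\qquad b_0\le0,\qquad a_0\le w,\qquad a_m+b_m\ge\tau$$

*has exactly one solution, and this solution satisfies $\Sigma_j$ if and only if $\sigma_j=1$.*

*Proof:* Let $S$ and $G$ be continuous piecewise linear functions with breakpoints $1,\dots,q-1$. For $0\le i<q$, let $S$ map $[i,i+1]$ onto $[0,q]$, and let $G$ have slope $3q(q-i)$ there. The slopes of $G$ and of $G+S$ are strictly decreasing and lie in $(0,4q^2)$. So each coordinate of

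$$\Psi(a,b)=\big(4q^2b+(G+S)(a-b),\ \ 4q^2b+G(a-b)\big)$$

is a minimum of $q$ affine functions with positive coefficients on $a$ and $b$. Call those of the first coordinate $A_0,\dots,A_{q-1}$. When $i<a-b<i+1$, the function $A_i$ is the unique smallest one.

Let $\Sigma$ say that $v_s\le\Psi(v_{s-1})$ for $s\in[m]$. Identify $j$ with a pair $(s,\lambda)\in[m]\times[\mu]$. Let $\Sigma_j$ say that $a_s\le A_i(v_{s-1})-\eta$ for every $i$ whose $\lambda$th bit is $0$, with $\eta>0$ chosen below.

Split $\sigma$ into digits $i_1,\dots,i_m$ of $\mu$ bits each. The map $\Psi$ acts on $a-b$ as $S$. Working backwards from $1/2$, choose $w$ so that, in the orbit $o_s=\Psi^s(w,0)$, the value of $a-b$ at $o_{s-1}$ lies in $(i_s,i_s+1)$. Put $\tau=\mathbf 1\cdot o_m$.

Every solution has $v_s\le o_s$. Since $\Psi$ is strictly increasing, any deficit would persist and violate the last inequality. So the orbit is the only solution.

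At step $s$, the orbit has $a_s=A_{i_s}(v_{s-1})$, and $a_s<A_i(v_{s-1})$ for all other $i$. Take $\eta$ smaller than all these gaps, over the finitely many $\sigma$. $\square$

**Theorem 2.** *For $k\ge d\ge16$, intersections of $k$ closed halfspaces in $\mathbb R^d$ have adversarial VC-dimension $\Theta(d^2k\log(2k/d))$.*

*Proof:* For the upper bound, apply Lemma 2(a) to the $k$ halfspaces and the $2d$ facets of $N(x)$. This decides the loss in one round, with at most $\binom{k+3d+1}{d+1}$ polynomials of degree at most $d+1$. Lemma 1 with $W=k(d+1)$ gives the bound.

For the lower bound, let $m=\lfloor d/16\rfloor$ and $k'=\lfloor k/5\rfloor$. Let $q=2^\mu$ be the largest power of two with $4mq^2\le k$. Then $\mu\ge1$ and $\mu=\Omega(\log(2k/d))$. Prescribe a bit for each $(\alpha,\beta,j)\in[k']\times[m]\times[m\mu]$, and encode the string at $(\alpha,\beta)$ by $w_{\alpha\beta},\tau_{\alpha\beta}$ from Lemma 7.

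We use $3m+6\le d$ coordinates: the unknowns $v_s$, and an *address* $(e,p,p',r,r')\in\mathbb R^m\times\mathbb R^4$. The address of $(\alpha,\beta,j)$ is $(e_\beta,\alpha,\alpha^2,j,j^2)$, where $e_\beta$ is a standard basis vector. Define a polyhedron $Q$ by:

- the system $\Sigma$ and the inequality $b_0\le0$;
- for each $h\in[k']$, the inequalities $a_0\le\langle w_h,e\rangle$ and $a_m+b_m\ge\langle\tau_h,e\rangle$, each loosened by $M(p'-2hp+h^2)$;
- for each $h\in[m\mu]$, the system $\Sigma_h$, loosened by $M(r'-2hr+h^2)$.

Here $w_h$ and $\tau_h$ are the $h$th rows of the two tables. There are at most $2mq^2+1+2k'\le k$ inequalities.

At the address of $(\alpha,\beta,j)$, the loosening terms are $M(\alpha-h)^2$ and $M(j-h)^2$. They vanish on the selected inequalities and are at least $M$ on the rest. For large $M$, Lemma 7 therefore shows that $Q$ has a point with this address exactly when the prescribed bit is $1$. The projection of $Q$ to the address coordinates is a polyhedron, so the addresses with bit $0$ lie at positive distance from it.

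Stretch the address coordinates until these distances exceed $\epsilon$. Shrink the coordinates $v_s$ until all the solutions from Lemma 7 have norm at most $\epsilon$. One scaling serves all of the finitely many prescriptions.

Take as examples the stretched addresses, with all other coordinates zero and label $-1$. The neighborhood of an example meets the scaled $Q$ exactly when its bit is $1$. This shatters $k'm^2\mu=\Omega(d^2k\log(2k/d))$ examples. $\square$

Such an intersection is a sign network with one hidden layer and $|E|=\Theta(dk)$ edges. For $k=d$, Theorem 2 gives $\Theta(|E|^{3/2})$. The bound $O(|E|\log|E|)$ in Theorem 1 of [4] is therefore false for the exact adversary, even when the output neuron is a fixed AND gate.

## 4 Conclusion

We found the certified VC-dimension of ReLU networks, up to constants, for two linear programming verifiers. Neuron-by-neuron counting preserves the non-adversarial bound for interval arithmetic, but it cannot do so for the triangle relaxation or for the exact adversary. Sample complexity is also not monotone in the precision of the verifier. The LP-ALL loss lies pointwise between the IBP loss and the exact loss, yet it can need polynomially more samples for uniform convergence than either.

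Our lower bounds have two limits. They use weights of very high precision, which is unavoidable because $b$-bit weights give dimension at most $Wb$. They also concern uniform convergence and worst-case empirical risk minimizers, so a carefully chosen learner may need fewer samples. It remains open whether every learner that outputs a network of the given architecture needs $\Omega(U^3)$ samples to reach small certified risk. The exact orders for linear bound propagation and for multi-neuron relaxations are also open.

## References

[1] I. Goodfellow, J. Shlens, and C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.

[2] E. Wong and J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. *ICML*, 2018.

[3] S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.

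[4] Z. Qi and T. J. Wilder. Adversarial VC-dimension and sample complexity of neural networks. arXiv:1912.08865, 2019.

[5] D. Cullina, A. N. Bhagoji, and P. Mittal. PAC-learning in the presence of evasion adversaries. arXiv:1806.01471, 2018.

[6] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[7] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

[8] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[9] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, and A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

[10] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

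[11] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[12] D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. arXiv:1810.11914, 2018.

[13] J. Khim and P.-L. Loh. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.

[14] S. Sakaue and T. Oki. Generalization bound and learning methods for data-driven projections in linear programming. *NeurIPS*, 2024.

[15] N. Jovanović, M. Balunović, M. Baader, and M. Vechev. On the paradox of certified training. *TMLR*, 2022.

[16] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[17] K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19, 1980.

[18] R. Ehlers. Formal verification of piece-wise linear feed-forward neural networks. *ATVA*, 2017.

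[19] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.
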